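\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype,parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sens}{\operatorname{sens}}

\begin{document}
\title{\bfseries The Sample-Size Cost of a Slope Budget: Stabilizing Arbitrary Estimators in High-Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shrinkage rules are often given a limited slope, so that small changes in the
responses cannot cause large changes in the estimate. We determine what such a
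limit costs in sample size. Consider linear regression with a Gaussian design,
any number of predictors, and signal-to-noise ratio at most $S$. Every
estimator based on $n$ observations is matched by an estimator based on
$N\geq n+2$ observations whose sensitivity to the responses is at most of order
$(1+S)^{n/(2N)}$. The excess risk is matched at every coefficient vector, up to
a constant factor and an exponentially small remainder. The constants depend
only on $N/n$ and are universal for $N\geq2n$. A one-sparse problem shows that
this order is optimal. Bounded sensitivity therefore costs a factor of order
$\log(2+S)$ in sample size in the worst case, with no dependence on dimension or
sparsity. For fixed designs and arbitrary estimable linear targets we find the
exact threshold: a sensitivity $L$ times that of least squares costs a factor
$1-1/L$ in noise level, with risk at most doubled. Both guarantees follow from a
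criterion on exchangeable pairs of data sets. The stabilized estimators are
obtained by an existence argument and need not be sparse.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An estimator that exploits sparsity has to react sharply to the data somewhere.
It sets weak effects to zero, leaves strong effects nearly unchanged, and must
pass from one behavior to the other. The steeper this passage is, the more a
small disturbance of the responses can alter the fitted model
\citep{breiman1996}. A limit on the slope protects against such disturbances,
but it also excludes procedures that may be more accurate.

Folded-concave penalties impose this limit one coordinate at a time. SCAD and
MCP replace the jump of hard thresholding by linear pieces
\citep{fanli2001,zhang2010}. \citet{yuzbasi2026} takes a derivative budget as
the starting point and derives from it the Lambert penalty, whose scalar rule
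has slope at most two. That paper leaves two matters unresolved. The budget is
adopted as a premise, with no claim about the risk it permits. In addition, the
scalar control carries over to regression under an eigenvalue condition that
cannot hold when predictors outnumber observations.

We study the budget itself, apart from any particular penalty. Suppose that an
arbitrary procedure is available. It may be a cross-validated Lambert fit, best
subset selection, or a Bayes rule for a complicated prior, and it may be
discontinuous. How many observations does a slope-limited estimator need in
order to be as accurate at every coefficient vector? The question is most
difficult for out-of-sample error in high dimension. There the coefficients are
not a function of the mean response, and additional observations are not
equivalent to a reduction in noise.

The answer is a power law. If the signal-to-noise ratio is at most $S$, then
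increasing the sample size from $n$ to $N$ allows the sensitivity of any
procedure to be reduced to order
\[
 (1+S)^{n/(2N)},
\]
and in general no further. Twice the data gives order $(1+S)^{1/4}$, and three
times the data gives order $(1+S)^{1/6}$. When $S$ is bounded, any fixed
percentage of additional data gives bounded sensitivity. No assumption is made
on the number of predictors, on sparsity, or on the procedure being matched.

Section~\ref{sec:model} defines sensitivity and gives the criterion on which the
proofs rest. Section~\ref{sec:related} compares the results with earlier work.
Section~\ref{sec:random} states the power law and its converse.
Section~\ref{sec:fixed} treats fixed designs, where the threshold can be found
exactly. All proofs are in the supplement.

\section{Response sensitivity and a coupling criterion}
\label{sec:model}

Let $X\in\R^{N\times p}$ have independent $N(0,\Sigma)$ rows, with
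$\Sigma\succ0$, and let
\begin{equation}
 y=X\beta+\xi,\qquad \xi\sim N(0,\sigma^2I_N)\ \text{independent of }X.
 \label{eq:model}
\end{equation}
Equation~\eqref{eq:model} is the Gaussian model used in the simulations of
\citet{yuzbasi2026}, with unrestricted $p$, $\Sigma$, and $\beta$. Write
$\|v\|_\Sigma^2=v\T\Sigma v$. Unmarked norms are Euclidean norms or, for
matrices, operator norms. An estimator is a Borel function $f(X,y)$. Define
\begin{equation}
 R_N(\beta,f)=\E_\beta\|f(X,y)-\beta\|_\Sigma^2,\qquad
 \Theta_S=\{\beta:\|\beta\|_\Sigma^2\leq S\sigma^2\}.
 \label{eq:risk}
\end{equation}
Equation~\eqref{eq:risk} gives the excess prediction risk for a new observation
and the set of coefficients with signal-to-noise ratio at most $S$. Randomized
procedures, such as those using random cross-validation folds, are covered
because averaging over the randomization cannot increase this risk.

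\subsection{A multivariate slope budget}

The response sensitivity $\sens(f)$ is the smallest $L$ such that
\begin{equation}
 \|f(X,y)-f(X,y')\|_\Sigma\leq L\,\frac{\|y-y'\|}{\sqrt N}
 \qquad\text{for all }X,y,y'.
 \label{eq:sens}
\end{equation}
Equation~\eqref{eq:sens} compares the root-mean-square change in future
predictions with the root-mean-square change in the responses. For an
orthonormal design with $\Sigma=I_p$, coordinatewise thresholding satisfies this
inequality with $L$ equal to the largest slope of the scalar rule. That slope is
one for soft thresholding, two for Lambert, and infinite for hard thresholding.

The inequality holds for every perturbation, including one chosen after the
data are seen. Thus, for any random vector $e$,
\begin{equation}
 \bigl\{\E_\beta\|f(X,y+e)-\beta\|_\Sigma^2\bigr\}^{1/2}
 \leq R_N(\beta,f)^{1/2}+\sens(f)\bigl\{\E\|e\|^2/N\bigr\}^{1/2}.
 \label{eq:robust}
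\end{equation}
Equation~\eqref{eq:robust} applies to rounding, to an omitted nonlinear term,
and to adversarial changes of the responses.

\subsection{Exchangeable pairs of data sets}

Low sensitivity is hard to achieve when distant coefficient vectors can produce
nearby responses. The next result shows that no other obstruction needs to be
checked. It applies to Equation~\eqref{eq:model} with either a Gaussian or a
fixed design.

Let $\pi$ be a prior with finite support. A \emph{$\pi$-pair} is a random vector
$(X,\beta,y,\beta',y')$ with two properties. First, $(X,\beta,y)$ follows the
model, with $\beta\sim\pi$ independent of $(X,\xi)$. Second, the joint law is
unchanged when $(\beta,y)$ and $(\beta',y')$ are exchanged. The two data sets
share their design and may otherwise be dependent in any way.

\begin{proposition}[Coupling criterion]
\label{prop:coupling}
Let $A\in\R^{k\times p}$, $\ell>0$, $\Theta\subset\R^p$, and
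$B:\Theta\to[0,\infty)$. Suppose that, for every finitely supported prior $\pi$
on $\Theta$, every $\pi$-pair satisfies
\begin{equation}
 \E\|A(\beta'-\beta)\|^2\leq\ell^2\,\E\|y'-y\|^2+2\,\E B(\beta).
 \label{eq:criterion}
\end{equation}
Then there is an estimator $f$, which is $\ell$-Lipschitz in $y$ for every $X$,
such that $\E_\beta\|f(X,y)-A\beta\|^2\leq B(\beta)$ for all $\beta\in\Theta$.
\end{proposition}

Equation~\eqref{eq:criterion} is also necessary up to constants. If such an $f$
exists, the triangle inequality gives the same bound with $2\ell^2$ in place of
$\ell^2$ and $8$ in place of $2$. Proposition~\ref{prop:coupling} is proved in
Supplementary Section~\ref{sec:proofprop}.

\section{Related results}
\label{sec:related}

The closest decision-theoretic work is that of \citet{chakraborty2026}, who
treat stability as a constraint in minimax estimation. They give general lower
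bounds and construct optimal or nearly optimal stable estimators in four
problems. Their perturbation replaces an entire observation, whereas ours
changes the responses by a bounded Euclidean amount. \citet{soloff2024} show
that bagging makes any algorithm with bounded output stable under deletion of a
randomly chosen observation. Neither result gives the worst-case bound in
Equation~\eqref{eq:sens} together with the risk function of an arbitrary
procedure.

Stable recovery has also been studied in compressed sensing and approximation
theory. \citet{wuverdu2012} construct Lipschitz decoders for independent
discrete--continuous coordinates. \citet{cohen2022} combine random projection
with Lipschitz extension to approximate a compact class in Hilbert space at the
rate of its entropy numbers. \citet{jalal2021} show that posterior sampling from
a given prior is nearly optimal in its number of measurements, and a logarithm
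of the signal-to-noise ratio already appears in their comparison. They do not
bound the sensitivity of the estimator. Table~\ref{tab:related} summarizes these
differences.

\begin{table}[!htbp]
\centering\footnotesize
\caption{Scope of related guarantees. Response stability means a Lipschitz bound in the observed responses.}
\label{tab:related}
\begin{tabular}{lll}
\toprule
Source & Accuracy benchmark & Stability\\
\midrule
\citet{chakraborty2026} & Minimax risk, four problems & Replacement\\
\citet{wuverdu2012} & Noiseless recovery, product priors & Response\\
\citet{cohen2022} & Worst case over a compact class & Response\\
\citet{jalal2021} & Recovery under one prior & Not bounded\\
Theorem~\ref{thm:upper} & Any estimator, at every $\beta\in\Theta_S$ & Response\\
\bottomrule
\end{tabular}
\end{table}

Several tools in the proofs are borrowed. Dualizing a Lipschitz extension
problem through the resolvent of a reversible Markov chain is an idea of
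\citet{ball1992}. The change of measure in Lemma~\ref{lem:small} is standard in
PAC-Bayesian analysis \citep{zhangt2006,catoni2007}. Lemma~\ref{lem:large}
adapts weighted covers and the energy method for projections
\citep{howroyd1995,mattila1995}. The exponent $n/N$ has a geometric counterpart
in the H\"older regularity of inverses of generic projections
\citep{hunt1999,baranski2023}. Those results assume a bound on the dimension of
a set. Here the corresponding bound must be extracted, locally and at each
scale, from the risk of an estimator. Finally, the one-sparse example in
Theorem~\ref{thm:lower} operates near the known recovery threshold
$n\approx2\log p/\log(1+S)$ \citep{reeves2019}.

\section{High-dimensional sensitivity guarantees}
\label{sec:random}

The main result compares an arbitrary estimator based on $n$ observations with
a slope-limited estimator based on $N$ observations.

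\begin{theorem}[Stabilization of an arbitrary estimator]
\label{thm:upper}
Let $n\geq1$ and $N\geq n+2$, and put $\epsilon=1-n/N$ and
$K=1600^{1/\epsilon}$. Fix any $p$, $\Sigma$, $\sigma>0$, and $S>0$. For every
estimator $T$ based on $n$ observations, there is an estimator $f$ based on $N$
observations such that
\begin{equation}
 \sens(f)\leq\frac{29K}{\epsilon}\,(1+S)^{n/(2N)}
 \label{eq:mainsens}
\end{equation}
and, for every $\beta\in\Theta_S$,
\begin{equation}
 R_N(\beta,f)\leq77K^2R_n(\beta,T)+43\,\sigma^2Se^{-N}.
 \label{eq:mainrisk}
\end{equation}
With $\bar S=\max(1,4S)$, there is also an estimator $\tilde f$ with
$\sens(\tilde f)\leq29\bar S^{1/2}/\epsilon$ and
$R_N(\beta,\tilde f)\leq34\bar S\,R_n(\beta,T)$ for every $\beta\in\Theta_S$.
\end{theorem}

Equation~\eqref{eq:mainrisk} holds for a single $f$ at all coefficient vectors
simultaneously. Whatever rates $T$ attains by adapting to sparsity, strong
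signals, or other structure, $f$ attains them as well. For example, wherever $T$
has the oracle rate $s\sigma^2/n$ for $s$ active variables, so does $f$, apart
from the exponential remainder. The estimator $f$ also satisfies
Equation~\eqref{eq:robust}. When $N\geq2n$, all constants are bounded by
absolute constants. Theorem~\ref{thm:upper} is proved in Supplementary
Section~\ref{sec:proofupper}.

The power of $S$ in Equation~\eqref{eq:mainsens} cannot be reduced, even when
exactly one predictor is active. Let $e_1,\ldots,e_p$ be the coordinate vectors.

\begin{theorem}[Optimality of the power law]
\label{thm:lower}
Let $N>n\geq1$, $S\geq324$, $p=\lfloor(\sqrt S/9)^n\rfloor$, and $\Sigma=I_p$.
Put $\beta_j=\sigma\sqrt S\,e_j$. Some estimator $T$ satisfies
$\max_jR_n(\beta_j,T)\leq4\sigma^2Se^{-n}$. Every estimator $f$ with
$\max_jR_N(\beta_j,f)\leq\sigma^2S/64$ satisfies
\begin{equation}
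 \sens(f)\geq\frac{1}{81}\,S^{n/(2N)}.
 \label{eq:lower}
\end{equation}
\end{theorem}

Equation~\eqref{eq:lower} describes an abrupt loss of accuracy. Below this
sensitivity, the risk is a fixed fraction of that of the zero estimator. Above a
constant multiple of it, Theorem~\ref{thm:upper} gives exponentially small risk.
Theorem~\ref{thm:lower} is proved in Supplementary Section~\ref{sec:prooflower}.

The two theorems determine the cost of a fixed budget. If
$N\geq n\max\{3,\log(1+S)\}$, every estimator can be matched with sensitivity
bounded by an absolute constant. Conversely, for $N>n$, sensitivity $L\geq1$ in
the problem of Theorem~\ref{thm:lower} requires
$N\geq n\log S/\{2\log(81L)\}$. Informally, an unrestricted estimator can
extract about $\frac12\log(1+S)$ units of information from each response. An
estimator with sensitivity $L$ cannot use the finer digits of the response and
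is limited to about $\log L$.

\section{An exact threshold for fixed designs}
\label{sec:fixed}

Now let $X\in\R^{n\times p}$ be deterministic and of any rank. Let $A\beta$ be
an estimable target, meaning that $A=AX^+X$, where $X^+$ is the Moore--Penrose
inverse. Examples are estimable contrasts and, under full column rank, any
subset of coefficients or the predictions at new design points. Least squares
estimates the target by $AX^+y$ and has Lipschitz constant $\|AX^+\|$. For a
standard normal vector $Z$, write
\[
 r_\sigma(\beta,T)=\E\|T(X\beta+\sigma Z)-A\beta\|^2 .
\]

\begin{theorem}[Exact noise threshold for linear targets]
\label{thm:fixed}
Let $L>1$ and $\nu=1-1/L$.

(a) For every design, estimable target, $\sigma>0$, and estimator $T$, there is
an estimator $f$ with Lipschitz constant at most $L\|AX^+\|$ such that
\begin{equation}
 r_{\nu\sigma}(\beta,f)\leq2\,r_\sigma(\beta,T)\qquad\text{for all }\beta\in\R^p.
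 \label{eq:fixed}
\end{equation}

(b) Fix $\tau\in(\nu,1]$ and take $X=A=I_p$. There are sets $\Theta_p$ of
one-sparse vectors and estimators $T_p$ with
$\max_{\Theta_p}r_\sigma(\beta,T_p)\to0$ as $p\to\infty$. For some $c>0$ and all
large $p$, every $L$-Lipschitz $f$ has
$\max_{\Theta_p}r_{\tau\sigma}(\beta,f)\geq c\sigma^2\log p$.
\end{theorem}

Equation~\eqref{eq:fixed} gives the Lambert slope bound a precise statistical
meaning. Averaging four replicates of an experiment halves the noise level.
Four replicates therefore allow any procedure to be matched with at most twice
the sensitivity of least squares, and part (b) shows that no smaller gain in
precision suffices in general. Theorem~\ref{thm:fixed} is proved in
Supplementary Section~\ref{sec:prooffixed}.

The difficulty in part (a) comes from nuisance directions. The posterior mean of
an entire Gaussian mean vector is a proximal map and hence monotone
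\citep{gribonval2011,pritchard2025}. An estimate of one coefficient, however,
may change abruptly along response directions that least squares ignores, for
example when another variable enters the model. Lemma~\ref{lem:nuisance}
replaces monotonicity by an information inequality and shows that these
directions do not move the threshold.

\section{Discussion and limitations}
\label{sec:discussion}

The results describe what a slope budget permits. They do not show that the
Lambert penalty, or any coordinatewise penalty, attains these bounds. The
stabilized estimators come from duality and compactness, need not have exact
zeros, and are not claimed to be efficiently computable. In
Theorem~\ref{thm:upper} they may depend on $\Sigma$, $\sigma$, and $S$. The
constant $K$ is very large and has not been optimized. We also do not know
whether the factor two in Equation~\eqref{eq:fixed} can be removed for general
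targets. Perturbations of the predictors are not covered.

Linearity of the target in Theorem~\ref{thm:fixed} cannot be relaxed to
Lipschitz continuity. Take $X=I_p$, $\sigma=1$, and the target $\|\beta\|$. The
variable $W=\|y\|^2-p-\|\beta\|^2$ has second moment $2p+4\|\beta\|^2$. The
estimator $(\|y\|^2-p)_+^{1/2}$ has squared error at most
$\min(|W|,W^2/\|\beta\|^2)$, so its risk is $O(\sqrt p)$ uniformly in $\beta$.
Now let $f$ be $L$-Lipschitz and let the noise level be any fixed $\tau>0$.
Compare $\beta=0$ with $\beta\sim N(0,t^2I_p)$, where $t=\tau/L$. The means of
$f$ differ by at most $L\{(\tau^2+t^2)^{1/2}-\tau\}\E\|Z\|\leq t\,\E\|Z\|/2$,
while the means of the target differ by $t\,\E\|Z\|$. The maximum risk of $f$ is
therefore at least of order $p$.

\section{Conclusion}
\label{sec:conclusion}

In Gaussian linear regression, the cost of limiting the slope of an estimator
does not grow with the number of predictors. With a random design, passing from
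$n$ to $N$ observations reduces the sensitivity needed to match any procedure to
order $(1+S)^{n/(2N)}$, and this order is optimal. With a fixed design, a
sensitivity $L$ times that of least squares costs exactly a factor $1-1/L$ in
noise level. It remains to find computable estimators that attain these bounds
for specific sparse procedures.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}{\Large\bfseries Supplementary material}\end{center}

Sections~\ref{sec:lip}--\ref{sec:nuisance} establish four lemmas, and
Section~\ref{sec:proofs} deduces the main results. We use Kirszbraun's theorem:
a 1-Lipschitz map from a subset of one Euclidean space into another extends to a
1-Lipschitz map on the whole space \citep{kirszbraun1934}. Closed balls are
written $\mathcal B(x,r)$, and $\phi$ is the standard normal density in the
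relevant dimension. A ball of radius $t\sqrt k$ in $\R^k$ has volume at most
$(2\pi et^2)^{k/2}$, as follows by integrating the $N(0,t^2I_k)$ density over
it. This bound and $\E e^{\chi_k^2/4}=2^{k/2}$ give
\begin{equation}
 \Pp(\chi_k^2\leq t^2k)\leq(\sqrt e\,t)^k,\qquad
 \Pp(\chi_k^2>8k)\leq e^{-k}.
 \label{eq:chi}
\end{equation}

\section{Lipschitz approximation from exchangeable pairs}
\label{sec:lip}

\begin{lemma}
\label{lem:lip}
Let $u=u(\omega)$ and $a=a(\omega)$ be square-integrable Euclidean-valued
functions of a random vector $\omega$, and let $c\geq0$. Suppose that
\[
 \E\|a(\omega')-a(\omega)\|^2\leq\E\|u(\omega')-u(\omega)\|^2+2c
\]
for every exchangeable pair $(\omega,\omega')$ with the given marginal law.
Then $\inf_F\E\|F(u)-a\|^2\leq c$, where $F$ ranges over 1-Lipschitz maps.
\end{lemma}

\begin{proof}
First let $\omega$ have finitely many states $i$, with probabilities $q_i>0$.
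For $t>0$, minimize $\sum_iq_i\|F_i-a_i\|^2$ subject to
$\|F_i-F_j\|^2\leq\|u_i-u_j\|^2+t$ for $i<j$. This convex program is strictly
feasible, so its value equals that of its Lagrange dual. Given multipliers
$w_{ij}=w_{ji}\geq0$, put
$(\mathcal LF)_i=q_i^{-1}\sum_jw_{ij}(F_i-F_j)$. With inner products in
$L^2(q)$, the Lagrangian is at most
\[
 \|F-a\|^2+\langle F,\mathcal LF\rangle-\langle u,\mathcal Lu\rangle .
\]
The operator $-\mathcal L$ generates a Markov chain that is reversible for $q$.
Hence
\[
 P=(I+\mathcal L)^{-1}=\int_0^\infty e^{-s}e^{-s\mathcal L}\,ds
\]
is a reversible stochastic matrix, and $q_iP_{ij}$ is the law of an exchangeable
pair. The upper bound on the Lagrangian is minimized at $F=Pa$. Since
$\mathcal L\succeq I-P$, its minimum is
\[
 \langle a,(I-P)a\rangle-\langle u,\mathcal Lu\rangle
 \leq\tfrac12\E\|a'-a\|^2-\tfrac12\E\|u'-u\|^2\leq c.
\]
The primal minimizers therefore have value at most $c$ and form a bounded set.
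Take a limit point as $t\downarrow0$ and apply Kirszbraun's theorem.

In general, fix $t>0$ and choose a finite partition of the state space whose
conditional expectations $\bar u,\bar a$ satisfy
$\|u-\bar u\|_{L^2}+\|a-\bar a\|_{L^2}\leq t$. Lift any exchangeable pair of
cells by sampling independently within the two cells. For the lifted pair,
$\E\|a'-a\|^2\geq\E\|\bar a'-\bar a\|^2$ and
$\E\|u'-u\|^2\leq\E\|\bar u'-\bar u\|^2+2t^2$. The finite case thus applies with
$c+t^2$. It gives $F$ with $\|F(u)-a\|_{L^2}\leq(c+t^2)^{1/2}+t$. Let
$t\downarrow0$.
\end{proof}

\section{Small separations}
\label{sec:small}

This section and the next use the setting of Theorem~\ref{thm:upper} with
$\Sigma=I_p$ and $\sigma=1$. Fix a finitely supported prior $\pi$ on
$\{\beta\in\Theta_S:R_n(\beta,T)<\infty\}$ and a $\pi$-pair with $N$
observations. Put
\[
 \delta=\beta'-\beta,\quad d=y'-y,\quad
 R=\E R_n(\beta,T),\quad D^2=\E\|d\|^2/N.
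\]
The two error vectors satisfy $\xi-\xi'=X\delta-d$.

\begin{lemma}
\label{lem:small}
$\E\min(1,\|\delta\|^2)\leq68R+816\,\epsilon^{-2}D^2$.
\end{lemma}

\begin{proof}
Write $Q=\E\min(1,\|\delta\|^2)$ and $G^2=\E\|X\delta\|^2/N$. Split the
observations into a set $I$ of size $n+1$ and a set $J$ of size $m=N-n-1$. Since
$N-n\geq2$, we have $\kappa=N/m\leq2/\epsilon$. Let $\rho$ and $\rho'$ be the
posterior distributions under $\pi$ given $(X_I,y_I)$ and $(X_I,y_I')$, and let
$M$ and $M'$ be their means.

\emph{Step 1: the two posteriors are close.} The posterior mean minimizes mean
squared error, so $\E\|M-\beta\|^2\leq R$. For $i\in I$, the posterior mean
$x_i\T M$ of $x_i\T\beta$ is at least as accurate as $x_i\T T$, with $T$
computed from the observations in $I\setminus\{i\}$. The latter has mean squared
error $R$, because $x_i$ is independent of those observations and of $\beta$.
Thus $\E\|X_I(M-\beta)\|^2\leq NR$. Both bounds also hold for the primed
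variables.

The function $\log\{\rho'(b)/\rho(b)\}$ equals $\langle X_Ib,d_I\rangle$ plus a
term free of $b$. Hence
$\KL(\rho'\|\rho)+\KL(\rho\|\rho')=\langle X_I(M'-M),d_I\rangle$.
Exchangeability and the Cauchy--Schwarz inequality give
\begin{equation}
 \E\KL(\rho'\|\rho)\leq N\bigl(G/2+\sqrt R\bigr)D.
 \label{eq:kl}
\end{equation}

\emph{Step 2: the remaining observations penalize distant coefficients.} For $b$
in the support of $\pi$, put $h=b-\beta$ and
\[
 g(b)=\tfrac14\langle X_Jh,\xi_J\rangle-\tfrac1{16}\|X_Jh\|^2
      +\tfrac m2\log(1+\|h\|^2/16).
\]
The pair $(X_J,\xi_J)$ is independent of $(\beta,X_I,y_I)$. Integrating first
over $\xi_J$ and then over $X_J$ shows that $\E\sum_b\rho(b)e^{g(b)}=1$.
Jensen's inequality gives
$\sum_b\rho'(b)g(b)\leq\KL(\rho'\|\rho)+\log\sum_b\rho(b)e^{g(b)}$. If $b$ is
now drawn from $\rho'$ using independent randomization, it follows that
\begin{equation}
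 \E g(b)\leq\E\KL(\rho'\|\rho).
 \label{eq:dv}
\end{equation}

\emph{Step 3: a lower bound on $\E g(b)$.} Write $h=\delta+e$, where
$e=b-\beta'$. Then $\E\|e\|^2\leq2R$, and $e$ is independent of $(X_J,\xi_J')$.
Put $u=X_J\delta$ and $v=X_Je$. Independence gives $\E\|v\|^2\leq2mR$ and
$\E\langle v,\xi_J'\rangle=0$. Exchangeability gives
$\E\langle u,\xi_J\rangle=-\E\langle u,\xi_J'\rangle$. Since
$\xi_J-\xi_J'=u-d_J$,
\[
 \E\langle X_Jh,\xi_J\rangle=\E\langle u/2+v,\,u-d_J\rangle .
\]
Using $2\langle u,v-d_J\rangle\geq-\|u\|^2/2-2\|v-d_J\|^2$, we obtain
\begin{align*}
 4\langle u/2+v,u-d_J\rangle-\|u+v\|^2
 &=\|u\|^2+2\langle u,v-d_J\rangle-4\langle v,d_J\rangle-\|v\|^2\\
 &\geq\tfrac12\|u\|^2-3\|v\|^2-2\|d_J\|^2.
\end{align*}
Also $\log(1+\|h\|^2/16)\geq\min(1,\|h\|^2)/17$ and
$\min(1,\|h\|^2)\geq\frac12\min(1,\|\delta\|^2)-\|e\|^2$.

Insert these bounds into Equation~\eqref{eq:dv}, use Equation~\eqref{eq:kl}, and
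average over all choices of $J$. The averages of $\E\|u\|^2$ and $\E\|d_J\|^2$
are $mG^2$ and $mD^2$. After division by $m$,
\[
 \frac{G^2}{32}-\frac{3R}8-\frac{D^2}8+\frac Q{68}-\frac R{17}
 \leq\kappa\Bigl(\frac G2+\sqrt R\Bigr)D
 \leq\frac{G^2}{32}+\frac R2+\frac52\kappa^2D^2 .
\]
The terms in $G^2$ cancel, leaving $Q/68\leq R+3\kappa^2D^2$. Finally, use
$\kappa\leq2/\epsilon$.
\end{proof}

\section{Large separations}
\label{sec:large}

Put $L_0=K(1+S)^{n/(2N)}$. For $K\leq\Delta<2\sqrt S$, define
\[
 \mathcal E_\Delta=\bigl\{\Delta<\|\delta\|\leq2\Delta,\quad
 \|\delta\|>L_0\|d\|/\sqrt N\bigr\}.
\]

\begin{lemma}
\label{lem:large}
$\Pp(\mathcal E_\Delta)\leq\pi\{b:16K^2R_n(b,T)>\Delta^2\}+4e^{-N}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of support points of $\pi$ with
$16K^2R_n(b,T)\leq\Delta^2$. We may assume that it is nonempty. Put
$r_*=\max(1,\Delta/L_0)$ and let $\mathcal R$ consist of the radii
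$2^{-j}\Delta/K$, $j\geq0$, that are at least $r_*$. This set is finite and
nonempty, and its smallest element is less than $2r_*$.

A \emph{weighted cover} of a subset of $\Gamma$ assigns weights $w(a,r)\geq0$ to
the balls $\mathcal B(a,r)$ with $a\in\Gamma$ and $r\in\mathcal R$, so that the
balls containing any point of the subset have total weight at least one. Its
cost is $\sum_{a,r}w(a,r)(r/\Delta)^N$.

\emph{Step 1: accuracy of $T$ forces cheap local covers.} Fix $x\in\R^p$, and
let $H$ be the least cost of a weighted cover of
$\Gamma_x=\Gamma\cap\mathcal B(x,4\Delta)$. We show that
\begin{equation}
 H\leq(28/1600)^N.
 \label{eq:content}
\end{equation}
Assume $H>0$. By linear programming duality, there is a measure $\mu$ on
$\Gamma_x$ with total mass $H$ and
\begin{equation}
 \mu\{\mathcal B(a,r)\}\leq(r/\Delta)^N
 \qquad(a\in\Gamma,\ r\in\mathcal R).
 \label{eq:frostman}
\end{equation}
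Let $\tilde X$ be a standard Gaussian design with $n$ rows. For $z\in\R^n$ put
\[
 \Psi(z)=\sum_b\mu(b)\,\phi(z-\tilde Xb)\,
 \mathbf 1\{\|T(\tilde X,z)-b\|\leq\Delta/(2K)\},
\]
and let $\mathcal D=\{z:\|z-\tilde Xx\|^2\leq68n\Delta^2\}$. Under any
$b\in\Gamma_x$, Markov's inequality shows that the indicator vanishes with
probability at most $1/4$. Since $1+\|b-x\|^2\leq17\Delta^2$, it also shows that
the response lies outside $\mathcal D$ with probability at most $1/4$. Hence
$\E\int_{\mathcal D}\Psi\geq H/2$.

Two points that both contribute to $\Psi(z)$ are within $\Delta/K$ of each
other. Moreover,
\[
 \E\int\phi(z-\tilde Xb)\phi(z-\tilde Xb')\,dz=\{2\pi(2+\|b-b'\|^2)\}^{-n/2},
\]
and $\mathcal D$ has volume at most $(2\pi)^{n/2}(14\Delta)^n$. The
Cauchy--Schwarz inequality now gives
\begin{equation}
 \frac{H^2}4\leq(14\Delta)^n\sum_b\mu(b)
 \sum_{b':\|b'-b\|\leq\Delta/K}\mu(b')\,(2+\|b-b'\|^2)^{-n/2}.
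 \label{eq:energy}
\end{equation}
Split the inner sum into the smallest ball and the shells
$r/2<\|b'-b\|\leq r$. By Equation~\eqref{eq:frostman}, the inner sum multiplied
by $\Delta^n$ is at most
\[
 2^N\max(\Delta^{n-N},\Delta^nL_0^{-N})
 +2^n\sum_{r\in\mathcal R}(r/\Delta)^{N-n}.
\]
Here $\Delta^{n-N}\leq K^{n-N}$. The definition of $L_0$ and the bound
$\Delta<2\sqrt S$ give $\Delta^nL_0^{-N}\leq2^nK^{-N}\leq K^{n-N}$. This is the
step that determines the power of $S$. The geometric sum is at most $2K^{n-N}$.
Since $K^{n-N}=1600^{-N}$, Equation~\eqref{eq:energy} yields
$H\leq4\cdot14^n\,2^{N+1}\,1600^{-N}$, which implies
Equation~\eqref{eq:content}.

\emph{Step 2: one cover is cheap everywhere.} Let $w$ be a weighted cover of all
of $\Gamma$ with least cost. For every $x\in\R^p$,
\begin{equation}
 \sum_{a\in\Gamma\cap\mathcal B(x,3\Delta)}\ \sum_{r\in\mathcal R}
 w(a,r)(r/\Delta)^N\leq(28/1600)^N.
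 \label{eq:local}
\end{equation}
Indeed, the balls in this sum meet $\Gamma$ only within $\Gamma_x$. If
Equation~\eqref{eq:local} failed, deleting their weights and adding the cover
from Step 1 would give a cheaper cover of $\Gamma$. The cover $w$ does not
depend on the data.

\emph{Step 3: a weighted union bound.} Condition on $\beta'=b\in\Gamma$. If
$b\in\mathcal B(a,r)$, then $y'-Xa$ has independent centered normal coordinates
with variance $1+\|b-a\|^2\leq2r^2$. By Equation~\eqref{eq:chi}, the inequality
$\|y'-Xa\|\leq4r\sqrt N$ fails with probability at most $e^{-N}$. By Markov's
inequality, outside an event of probability $2e^{-N}$ it holds for at least half
of the weight of the balls containing $b$. That half is at least $1/2$.

On $\mathcal E_\Delta$, we have $\|d\|\leq2\sqrt N\Delta/L_0\leq2r\sqrt N$ for
every $r\in\mathcal R$. Also, the center of any ball containing $\beta'$
satisfies $\Delta/2\leq\|a-\beta\|\leq3\Delta$. Consequently,
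\[
 \Pp(\mathcal E_\Delta)\leq\pi(\Gamma^c)+2e^{-N}+\Pp(\Lambda\geq1/2),
\]
where
\[
 \Lambda=\sum_{a:\,\Delta/2\leq\|a-\beta\|\leq3\Delta}\ \sum_{r\in\mathcal R}
 w(a,r)\,\mathbf 1\{\|y-Xa\|\leq6r\sqrt N\}.
\]
The variable $\Lambda$ involves only the unprimed data. Given $\beta$, each
vector $y-Xa$ in the sum has independent centered normal coordinates with
standard deviation at least $\Delta/2$. By Equation~\eqref{eq:chi}, the
corresponding indicator has mean at most
$(12\sqrt e\,r/\Delta)^N\leq(20r/\Delta)^N$. Equation~\eqref{eq:local} with
$x=\beta$ gives $\E\Lambda\leq(560/1600)^N\leq e^{-N}$. Thus
$\Pp(\Lambda\geq1/2)\leq2e^{-N}$.
\end{proof}

\section{Nuisance directions}
\label{sec:nuisance}

\begin{lemma}
\label{lem:nuisance}
Let $L>1$ and $\nu=1-1/L$. Let $\theta=(\alpha,\gamma)\in\R^k\times\R^l$ take
finitely many values, let $Z=(Z_1,Z_2)$ be an independent standard normal
vector, and put $Y=\theta+\nu Z$. Suppose that some function of $\theta+Z$
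estimates $\alpha$ with mean squared error at most $R$. Then every exchangeable
pair $((\theta,Z),(\theta',Z'))$ satisfies
\[
 \E\|\alpha'-\alpha\|^2\leq L^2\,\E\|Y'-Y\|^2+4R.
\]
\end{lemma}

\begin{proof}
Put $s^2=1-\nu^2$. Let $W,W'$ be standard normal vectors in $\R^l$, independent
of each other and of the pair. Define
\[
 U=\alpha+Z_1,\quad U'=\alpha'+Z_1',\quad V=Y_2+sW,\quad V'=Y_2'+sW',
\]
and write $\mathsf V=(V,V')$. Let $M=\E(\alpha\mid U,\mathsf V)$ and
$M'=\E(\alpha'\mid U',\mathsf V)$. Given $\theta$, the vector $(U,V)$ has law
$N(\theta,I)$. Hence $\E\|M-\alpha\|^2\leq R$, and likewise for $M'$.

\emph{Step 1: $\mathsf V$ reveals little about $Z_1$.} Let $\iota$ be the mutual
information between $Z_1$ and $(\alpha,\mathsf V)$. If $V'$ is replaced by
$Y_2+sW'$, these two variables become independent. Mutual information is at most
the relative entropy with respect to any product law. Conditioning on
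$(\theta,Z,\theta',Z',W)$ and using convexity of relative entropy therefore
gives
\begin{equation}
 \iota\leq\E\|Y_2'-Y_2\|^2/(2s^2).
 \label{eq:info}
\end{equation}

\emph{Step 2: approximate monotonicity.} Because $\iota<\infty$, $U$ has a
density given $(\alpha,\mathsf V)$. Use $q$ for the conditional densities and
mass functions of $(\alpha,U)$, so that
$\iota=\E\log\{q(U\mid\alpha,\mathsf V)/\phi(U-\alpha)\}$. Define the
probability density $g(u\mid\mathsf V)=\sum_aq(a\mid\mathsf V)\phi(u-a)$.
Jensen's inequality with weights $\rho(a)=q(a\mid U,\mathsf V)$, followed by
Bayes' formula, gives
\begin{align*}
 \log g(U'\mid\mathsf V)
 &\geq\sum_a\rho(a)\log\frac{q(a\mid\mathsf V)\phi(U'-a)}{\rho(a)}\\
 &=\log q(U\mid\mathsf V)
   -\sum_a\rho(a)\log\frac{q(U\mid a,\mathsf V)}{\phi(U-a)}\\
 &\qquad+\langle U'-U,M\rangle+\tfrac12\|U\|^2-\tfrac12\|U'\|^2 .
\end{align*}
Let $h$ denote differential entropy. The value $h(U\mid\mathsf V)$ is finite,
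since it lies between $h(Z_1)-\iota$ and $h(U)$. The expectation of the right
side is $-h(U\mid\mathsf V)-\iota+\E\langle U'-U,M\rangle$. Nonnegativity of
relative entropy bounds the expectation of the left side by
$-h(U'\mid\mathsf V)$. Exchanging primed and unprimed variables preserves the
information in $\mathsf V$, so these two entropies are equal. Thus
$\E\langle U'-U,M\rangle\leq\iota$. Adding the exchanged inequality gives
\begin{equation}
 \E\langle U'-U,M'-M\rangle\geq-2\iota.
 \label{eq:monotone}
\end{equation}

\emph{Step 3: conclusion.} Put $v=L\nu(U'-U)$ and
$e=(M'-\alpha')-(M-\alpha)$, so that $\E\|e\|^2\leq4R$. Since
$LY_1=\alpha+L\nu U$,
\begin{align*}
 L^2\|Y_1'-Y_1\|^2
 &=\|\alpha'-\alpha\|^2+\|v\|^2+2\langle v,M'-M\rangle-2\langle v,e\rangle\\
 &\geq\|\alpha'-\alpha\|^2+2\langle v,M'-M\rangle-\|e\|^2 .
\end{align*}
Equations~\eqref{eq:info} and~\eqref{eq:monotone} now yield
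\[
 \E\|\alpha'-\alpha\|^2\leq L^2\E\|Y_1'-Y_1\|^2
 +\frac{2L\nu}{s^2}\E\|Y_2'-Y_2\|^2+4R .
\]
The lemma follows because $2L\nu/s^2=2\nu L^2/(1+\nu)\leq L^2$.
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:coupling}}
\label{sec:proofprop}
\begin{proof}
Assume that $\Theta$ is nonempty. Let $\mathcal F$ be the convex class of
estimators that are $\ell$-Lipschitz in $y$ for every $X$. Let $\mathcal F_0$ be
the convex subclass of estimators that are also Lipschitz in $(X,y)$ with some
constant. Members of $\mathcal F_0$ have finite risk everywhere.

\emph{Step 1: one prior.} Fix $\pi$ and $t>0$. Take $\omega=(X,\beta,y)$,
$a=A\beta$, and $u=(\ell y,jX)$, with $X$ regarded as a vector. We claim that
the hypothesis of Lemma~\ref{lem:lip} holds with $c=\E B(\beta)+t$ for some
integer $j$. Otherwise, for each $j$ there is an exchangeable pair with
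\[
 \E\|A(\beta'-\beta)\|^2>\ell^2\E\|y'-y\|^2+j^2\E\|X'-X\|_F^2+2\E B(\beta)+2t.
\]
These laws have fixed marginals. They are therefore tight, and the squared
differences are uniformly integrable. Since the left side is bounded, any weak
limit point has $X'=X$. It is a $\pi$-pair that violates
Equation~\eqref{eq:criterion}, a contradiction. Lemma~\ref{lem:lip} now shows
that the infimum of the $\pi$-average risk over $\mathcal F_0$ is at most
$\E B(\beta)$.

\emph{Step 2: finitely many parameters.} Let $\Theta_0\subset\Theta$ be finite
and let $t>0$. The vectors in $\R^{\Theta_0}$ that dominate the risk vector of
some member of $\mathcal F_0$ form a convex set. Suppose that this set is
disjoint from $\{x:x_\beta<B(\beta)+t\text{ for all }\beta\in\Theta_0\}$. A
separating hyperplane then has a nonnegative normal vector. Normalizing it gives
a prior under which every member of $\mathcal F_0$ has average risk at least
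$\E B(\beta)+t$, contrary to Step 1. Hence the sets
\[
 \mathcal C_{\beta,t}=\{f\in\mathcal F:\E_\beta\|f-A\beta\|^2\leq B(\beta)+t\},
 \qquad\beta\in\Theta,\ t>0,
\]
have the finite intersection property.

\emph{Step 3: all parameters.} Fix $\beta_0\in\Theta$, and regard the sets
$\mathcal C_{\beta,t}\cap\mathcal C_{\beta_0,1}$ as bounded convex subsets of
$L^2(\Pp_{\beta_0})$. They are closed. Indeed, a convergent sequence has a
subsequence that converges almost surely under every $\Pp_\beta$, since these
laws are equivalent. For almost every $X$, the subsequence converges on a dense
set of responses, and hence everywhere, to an $\ell$-Lipschitz function. Define
the limit to be zero for the remaining $X$. Fatou's lemma preserves the risk
bounds. The sets are therefore weakly compact and have a common point, which is
the required estimator.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
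\label{sec:proofupper}
\begin{proof}
Replacing $(X,\beta,y)$ by $(X\Sigma^{-1/2},\Sigma^{1/2}\beta/\sigma,y/\sigma)$
reduces the problem to $\Sigma=I_p$ and $\sigma=1$. Coefficients at which $T$
has infinite risk impose no constraint. Consider a $\pi$-pair as in
Section~\ref{sec:small}, and let $\Delta$ range over the values $2^jK<2\sqrt S$,
$j\geq0$. Since $\|\delta\|\leq2\sqrt S$,
\[
 \|\delta\|^2\leq K^2\min(1,\|\delta\|^2)+L_0^2\|d\|^2/N
 +\sum_\Delta4\Delta^2\,\mathbf 1_{\mathcal E_\Delta}.
\]
For any $x\geq0$, the sum of $\Delta^2$ over the scales with $\Delta^2<x$ is at
most $4x/3$. Lemma~\ref{lem:large} therefore gives
\[
 \sum_\Delta4\Delta^2\,\Pp(\mathcal E_\Delta)\leq86K^2R+86Se^{-N}.
\]
Together with Lemma~\ref{lem:small} and $K\leq L_0$, this yields
\[
 \E\|\delta\|^2\leq817\,\epsilon^{-2}L_0^2D^2+154K^2R+86Se^{-N}.
\]
Apply Proposition~\ref{prop:coupling} with $A=I_p$,
$\ell=29L_0/(\epsilon\sqrt N)$, and $B(\beta)=77K^2R_n(\beta,T)+43Se^{-N}$. This
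proves Equations~\eqref{eq:mainsens} and~\eqref{eq:mainrisk}. For the last
assertion, use $\|\delta\|^2\leq\bar S\min(1,\|\delta\|^2)$ and apply
Lemma~\ref{lem:small} and Proposition~\ref{prop:coupling} directly.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:prooflower}
\begin{proof}
Take $\sigma=1$, and note that $p\geq2$. Let $T$ select the $\beta_k$ with the
smallest residual sum of squares. Under $\beta_j$, an error requires either
$\|\xi\|^2>8n$ or $\|y-X\beta_k\|^2\leq8n$ for some $k\neq j$. The vector
$y-X\beta_k$ has law $N(0,(1+2S)I_n)$. By Equation~\eqref{eq:chi}, the error
probability is at most $e^{-n}+p(4e/S)^{n/2}\leq2e^{-n}$. Each error costs $2S$,
which proves the first assertion.

Now let $f$ satisfy the risk bound, and let $L=\sens(f)<\infty$. Using the same
$(X,\xi)$ with $N$ rows for every $j$, put $y_j=X\beta_j+\xi$. Since
$\E\|y_1-y_2\|^2=2NS$, the triangle inequality in $L^2$ gives
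$\sqrt{2S}\leq L\sqrt{2S}+\sqrt S/4$. Thus $L\geq0.8$.

By Markov's inequality, each index $j$ satisfies both
$\|f(X,y_j)-\beta_j\|\leq\sqrt S/4$ and $\|y_j\|^2\leq8NS$ with probability at
least $1/2$. For some realization, at least $p/2$ indices satisfy both. Their
estimates are at least $0.9\sqrt S$ apart, so their responses are at least
$0.9\sqrt{NS}/L$ apart. Comparing volumes in $\R^N$ gives
$p/2\leq(1+7L)^N\leq(9L)^N$. On the other hand,
$p/2\geq\frac14(\sqrt S/9)^n\geq S^{n/2}9^{-N}$. These two bounds give
Equation~\eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\label{sec:prooffixed}
\begin{proof}
(a) The case $A=0$ is trivial. Otherwise, rescale so that $\sigma=1$ and
$C=AX^+$ has norm one. The map $Oz=(Cz,(I_n-C\T C)^{1/2}z)$ is an isometry from
$\R^n$ into $\R^k\times\R^n$. The first block of $\theta=OX\beta$ is $A\beta$.

Consider a $\pi$-pair at noise level $\nu$, with $\pi$ supported where $T$ has
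finite risk. Draw an independent $\zeta\sim N(0,I-OO\T)$ and put
$Y=Oy+\nu\zeta$ and $Y'=Oy'+\nu\zeta$. Then $Y=\theta+\nu Z$ with $Z$ standard
normal and independent of $\theta$. The resulting pair is exchangeable, and
$\|Y'-Y\|=\|y'-y\|$. The estimator $T\{O\T(\theta+Z)\}$ of $A\beta$ has mean
squared error $\E r_1(\beta,T)$. Lemma~\ref{lem:nuisance} therefore verifies
Equation~\eqref{eq:criterion} with $\ell=L$ and $B(\beta)=2r_1(\beta,T)$. Apply
Proposition~\ref{prop:coupling}.

(b) Take $\sigma=1$ and choose $t>0$ with $\nu(1+t)<\tau$. Put
$a=(1+t)\sqrt{2\log p}$ and $\Theta_p=\{ae_1,\ldots,ae_p\}$. Let $T_p$ select
the largest coordinate of $y$ and assign it the value $a$. Comparing each
coordinate with $(1+t/2)\sqrt{2\log p}$ bounds the error probability by
$p^{-t^2/4}+p^{-t}$. Each error costs $2a^2$, so the risk tends to zero.

Let $j$ be uniform on $\{1,\ldots,p\}$ and independent of $Z$. Let $j'$ maximize
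$Z_i$ over $i\neq j$, and obtain $Z'$ by exchanging coordinates $j$ and $j'$.
The map $(j,Z)\mapsto(j',Z')$ is an involution that acts piecewise by coordinate
permutations, so it preserves the law of $(j,Z)$. For $y=ae_j+\tau Z$ and
$y'=ae_{j'}+\tau Z'$,
\[
 y-y'=(a+\tau Z_j-\tau Z_{j'})(e_j-e_{j'}).
\]
If $f$ is $L$-Lipschitz with maximum risk $\bar r$ on $\Theta_p$, the triangle
inequality gives
\[
 \sqrt2\,a\leq\sqrt2\,L\,\E|a+\tau Z_j-\tau Z_{j'}|+2\sqrt{\bar r}.
\]
The normalized Gaussian maximum $Z_{j'}/\sqrt{2\log p}$ tends to one in $L^1$.
Hence, uniformly in $f$,
\[
 \sqrt{\bar r/\log p}\geq1+t-L(1+t-\tau)-o(1)=L\{\tau-\nu(1+t)\}-o(1).
\]
The limit is positive by the choice of $t$.
\end{proof}

\end{document}
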